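\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[algo2e,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\tilde{O}}
\newcommand{\F}{\mathbb{F}}

\title{Directed 2-Ruling Sets Take $\Theta(\log\log n)$ Semi-Streaming Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\beta$-ruling set of a digraph is an independent set from which every vertex can be reached by a directed path of length at most $\beta$. One exists whenever $\beta\ge2$. We show that the randomized semi-streaming pass complexity of finding a 2-ruling set of an $n$-vertex digraph is $\Theta(\log\log n)$. In undirected graphs, $O(1)$ passes suffice (Cambus, Kuhn, Pai, and Uitto, DISC 2023). No constant radius removes this separation: for every fixed $\beta\ge 2$, $\Omega((\log\log n)^{1/(\beta-1)})$ passes are necessary and $O((\log\log n)^{1/\lfloor\beta/2\rfloor})$ are sufficient. The upper bounds come from a directed version of the algorithm of Pai and Pemmaraju (2022), and also hold for rounds of Massively Parallel Computation with $\ot(n)$ memory per machine.
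\end{abstract}

\section{Introduction}
Ruling sets of undirected graphs can now be found very quickly with near-linear memory. Pai and Pemmaraju~\cite{PP} computed a 2-ruling set deterministically in $O(\log\log n)$ rounds of Massively Parallel Computation (MPC). Following Kothapalli and Pemmaraju~\cite{KP}, they repeatedly find a sparse set that hits all large neighborhoods, one degree scale at a time. Cambus, Kuhn, Pai, and Uitto~\cite{CKPU} then treated all scales at once and obtained $O(1)$ rounds, as well as $O(1)$ semi-streaming passes. Giliberti and Parsaeian~\cite{GP} made this MPC bound deterministic. It therefore looks as if the $\log\log n$ in~\cite{PP} was an artifact of the method.

However, the faster algorithms use an assumption that the hitting step of~\cite{PP} does not need. They cover a vertex by going through one of its neighbors to a similar vertex, and so they use edges in both directions. In this paper we ask what happens when edges have directions. A \emph{$\beta$-ruling set} of a digraph is a set $Q$ that spans no arc and from which every vertex is reachable in at most $\beta$ steps. A directed odd cycle has no 1-ruling set, but every digraph has a 2-ruling set, known as a \emph{quasi-kernel}~\cite{CL}. Can one be found in a constant number of passes? If not, does a larger constant radius help?

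The answer to both questions is no. For every fixed $\beta\ge2$, the number of passes that randomized semi-streaming algorithms need for directed $\beta$-ruling sets is
\[
\Omega\big((\log\log n)^{1/(\beta-1)}\big)\qquad\text{and}\qquad O\big((\log\log n)^{1/\lfloor\beta/2\rfloor}\big)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The bounds match for $\beta=2$, so for directed 2-ruling sets it is optimal to visit the degree scales one at a time. For $\beta\ge3$ a gap in the exponent remains. Even on acyclic digraphs, $\Omega((\log\log n)^{1/\beta})$ passes are necessary. These lower bounds concern streaming only. The upper bounds also hold in linear memory MPC, where they can be made deterministic at the cost of at most one more hop (Theorem~\ref{thm:det}).

The lower bound starts from the hierarchical embeddings of Assadi, Konrad, Naidu, and Sundaresan~\cite{AKNS}, who proved that a maximal independent set (MIS) needs $\Omega(\log\log n)$ passes. They hide small instances among many decoys and use later edges to keep the decoys out of the solution. For $\beta\ge2$ this is not enough, because a decoy outside the solution can still relay a path into a hidden instance. Indeed, their graphs are undirected and have 2-ruling sets computable in $O(1)$ passes. Our main idea is to wire the decoys into a \emph{hard instance for radius $\beta-1$}. Since the algorithm cannot solve that instance, it leaves some decoys too far from its output to help. This gives a recursion on both the number of passes and the radius. It ends at radius 1 with a directed odd cycle, where no solution exists.

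\subsection{The Streaming and MPC Models}
A $p$-pass streaming algorithm knows the vertex set $[n]$ and reads the arcs $p$ times in a fixed adversarial order. Each arc occurs once per pass, and there are no deletions. The algorithm has free access to a random string, and it computes its output from this string and its final memory state. It must be correct with probability at least $2/3$. It is \emph{semi-streaming} if it uses $\ot(n)=n\log^{O(1)}n$ bits.

For \emph{linear memory MPC} we use one machine per vertex, which initially holds the arcs at that vertex. A machine stores $\ot(n)$ bits, and in each synchronous round it may send and receive $\ot(n)$ bits. We do not optimize the total memory.

\subsection{Other Related Work}
Directed $\beta$-ruling sets have been studied in combinatorics, mainly with respect to their size~\cite{Spiro}. Langlois, Meunier, Rizzi, and Vialette~\cite{LMRV} study the sequential complexity of finding small quasi-kernels. Work on digraph streams has concentrated on global problems such as reachability and topological sorting; see~\cite{GJ}. One-pass algorithms for undirected ruling sets appear in~\cite{KPRR,AD}. We know of no earlier streaming or MPC bounds for ruling sets in general digraphs.

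The closest lower bound is that of~\cite{AKNS}, which builds on Konrad and Naidu~\cite{KN}. Our Lemma~\ref{lem:host} is an analogue of their embedding product for digraphs that may contain cycles. It uses the convexity idea of Behrend~\cite{Behrend}, written in the style of matching vector families~\cite{DGY}. Our Lemma~\ref{lem:tables} is a variant of the round elimination in~\cite{AKNS} and of the bound for nested tables by Liu, Naidu, Nguyen, and Sundaresan~\cite{LNNS}. We include a short proof of the form we need.

Our algorithm combines~\cite{KP,PP} with three known ideas: the forward and backward scans of Chv\'atal and Lov\'asz~\cite{CL}, the residual sparsity of the random greedy process~\cite{ACGMW,GGKMR}, and the nested sparsification of Bisht, Kothapalli, and Pemmaraju~\cite{BKP}.

\subsection{Technical Preliminaries}
A 1-ruling set is called a \emph{kernel}. Every acyclic digraph has one, obtained by a greedy scan in topological order. For arbitrary digraphs we have the following.

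\begin{lemma}[Chv\'atal and Lov\'asz~\cite{CL}]\label{lem:CL}
Every finite loopless digraph has a 2-ruling set.
\end{lemma}

The next fact follows from Pinsker's inequality and the bound $\sum_y I(X[y];M)\le I(X;M)\le H(M)$, which holds for independent entries $X[y]$.

\begin{lemma}\label{lem:pinsker}
Let $X$ be a table of independent uniform entries, and let $M$ be a $C$-bit random variable. Let $\delta(M,y)$ be the total variation distance between the law of $X[y]$ given $M$ and the uniform law. Then $\sum_y\E[\delta(M,y)^2]\le C$.
\end{lemma}

We also use the \emph{rectangle property} of deterministic blackboard protocols. Independent inputs remain independent given any prefix of the transcript, and the conditional law of a player's input changes only when that player writes.

\paragraph*{Notation:} Logarithms are to base 2 unless a base is shown. Digraphs have no loops. For a vertex set $X$, we write $N^+[X]$ for $X$ together with its out-neighbors, and $e(X)$ for the number of arcs inside $X$. The length of a shortest directed path from $X$ to $v$ is $\dist(X,v)$, which is $\infty$ if there is no such path. Hidden constants may depend on the radius, and $n$ is sufficiently large in terms of the radius.

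\section{Lower Bound for Directed Ruling Sets}
The proof has three parts. We first pack many digraphs into a host without creating short detours. We then combine hosts recursively into a random input that contains hidden bits. Finally, we show that an algorithm with few passes and little memory learns almost nothing about these bits, and hence cannot cover every vertex.

Throughout this section, fix $\beta\ge2$, let $\ell=\lceil\log n\rceil$, and let $q$ be a prime with $\ell^{5\beta+5}<q\le\ell^{8\beta}$.

\subsection{Packing Digraphs without Short Detours}
A \emph{pattern} is a digraph $F$ with at most $\ell$ vertices and no directed cycle of length at most $\beta$. Given a labeling $\chi\colon V\to V(F)$, an ordered pair $(u,u')$ of elements of $V$ is \emph{allowed} if $\chi(u)\to\chi(u')$ is an arc of $F$. The following lemma arranges copies of $V$ in rows and columns. Each row covers a $1/q$ fraction of the host, yet no short walk leaves a row and returns to it.

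\begin{lemma}\label{lem:host}
Let $V$ be labeled by a pattern, let $1\le d\le\ell$, and put $m=\ell^d$ and $w=q^{d+1}$. There are injections $\iota_{a,c}$, for rows $a\in[m]$ and columns $c\in[w]$, from $V$ into $V\times\F_q^{d+2}$ that preserve the $V$-coordinate and have the following properties. Call the image of $\iota_{a,c}$ the \emph{slot} $(a,c)$, and let $S_a$ be the union of the slots in row $a$. Let $H$ be the digraph formed by the images of all allowed pairs under all the injections. Then:
\begin{enumerate}
\item The slots in a row are pairwise disjoint.
\item A walk in $H$ of length at most $\beta$ with both ends in $S_a$ stays in one slot $(a,c)$. Each of its arcs arises from $\iota_{a,c}$ and from no other injection.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a nonzero integer vector indexed by $V(F)$ \emph{small} if it has at most $\beta+1$ nonzero entries, each of absolute value at most $\ell^3$. There are at most $(\ell(2\ell^3+1))^{\beta+1}<q$ small vectors, and each is nonzero modulo $q$. A uniform vector in $\F_q^{V(F)}$ is orthogonal to a given small vector with probability $1/q$. So we can fix $\lambda\in\F_q^{V(F)}$ that is orthogonal to none of them.

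Identify the rows with the integer vectors $a\in[\ell]^d$. Define $\hat a=(a,\|a\|^2,1)$ and $\check a=(-2a,1,\|a\|^2)$ in $\F_q^{d+2}$. For any two rows $a$ and $a'$,
\[
\langle \hat a',\check a\rangle=\|a-a'\|^2 \pmod q.
\]
Identify the columns of row $a$ with the $q^{d+1}$ points $c$ of the hyperplane $\check a^\perp$, and set
\[
\iota_{a,c}(u)=(u,\;c+\lambda_{\chi(u)}\hat a).
\]
Since $\hat a\in\check a^\perp$, the slots of row $a$ partition $S_a=V\times\check a^\perp$. This proves the first property.

Now take a walk $(u_0,z_0),\dots,(u_h,z_h)$ with $1\le h\le\beta$ and both ends in $S_a$. The labels $f_t=\chi(u_t)$ are distinct, because $F$ has no short directed cycle. Let $a_t$ be any row that produces the $t$-th arc, and let $e_t=\|a-a_t\|^2\in[0,\ell^3]$. In $\F_q$ we have
\[
0=\langle z_h-z_0,\check a\rangle=\sum_{t=1}^h(\lambda_{f_t}-\lambda_{f_{t-1}})e_t .
\]
The coefficients of $\lambda_{f_0},\dots,\lambda_{f_h}$ are $-e_1,\ e_1-e_2,\ \dots,\ e_{h-1}-e_h,\ e_h$. By the choice of $\lambda$, these integers are all zero. Thus $a_t=a$ for every $t$. The second property now follows from the first.
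\end{proof}

\subsection{Building the Hard Instances}\label{sec:build}
Define constants
\[
\kappa_\beta=0,\qquad \kappa_{j-1}=\beta(\kappa_j+1)\ \ (1\le j\le\beta),\qquad \kappa=\kappa_0+1,\qquad b=(2\beta+1)\kappa,\qquad K=\max\{b,33\beta\}.
\]
The \emph{lexicographic product} $F'\circ F$ replaces each vertex of $F'$ by a copy of $F$, and each arc of $F'$ by all arcs from the first copy to the second. A directed cycle of $F'\circ F$ either lies in one copy or projects to a closed walk of $F'$. So if neither factor has a directed cycle of length at most $\beta$, neither does the product.

\paragraph*{The recursion tree.}
Let $r\ge1$ be the number of passes. We form a binary tree whose root has type $(r,\beta)$. A node of type $(i,j)$ is a \emph{bit leaf} if $i=0$, and a \emph{fixed leaf} if $j=1$. Otherwise it has a left child of type $(i-1,j)$ and a right child of type $(i,j-1)$. By Pascal's rule, the number of leaves is $T=\binom{r+\beta-1}{\beta-1}$. We assume that
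\begin{equation}\label{eq:range}
K^T\le\sqrt{\log n}.
\end{equation}
Number the internal nodes $1,\dots,T-1$ so that each node comes after its left subtree and before its right subtree. Let $d_0=\lfloor K^{-T}\log_\ell n\rfloor\ge1$. For $1\le\nu\le T$, put
\[
d_\nu=d_0K^\nu\le\ell,\qquad m_\nu=\ell^{d_\nu}\le n,\qquad w_\nu=q^{d_\nu+1}\le\ell^{16\beta d_\nu}.
\]
Since $K-1\ge32\beta$, summing a geometric series gives
\begin{equation}\label{eq:growth}
\prod_{\mu<\nu}w_\mu\le\sqrt{m_\nu}.
\end{equation}

\paragraph*{Instances.}
Each node has a fixed vertex set labeled by a fixed pattern. It also has a distribution on digraphs, called its \emph{instances}, all of whose arcs are allowed pairs. Let $\mathrm{TT}$ be the transitive tournament on $\kappa$ vertices.

At a bit leaf, the pattern is $\mathrm{TT}$ and the labeling is the identity. We draw a uniform bit. The instance is $\mathrm{TT}$ if the bit is 1, and it has no arcs if the bit is 0. At a fixed leaf, both the pattern and the instance are $C_{2\beta+1}\circ\mathrm{TT}$, where $C_{2\beta+1}$ is the directed cycle of length $2\beta+1$. Thus a leaf instance has at most $b$ vertices.

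At an internal node $\nu$, apply Lemma~\ref{lem:host} to the labeled vertex set of the left child, with $d=d_\nu$. This gives a fixed digraph $H$. An instance is drawn as follows, with all draws independent.
\begin{enumerate}
\item Draw an instance of the right child, called the \emph{frame}. For each frame vertex $v$, create a copy of $V(H)$, called \emph{host $v$}. The hosts together form the new vertex set.
\item In every slot of every host, place an instance of the left child, called a \emph{part}.
\item For each host $v$, draw a uniform \emph{pointer} $t_v\in[m_\nu]$. The \emph{height} of a vertex of host $v$ is the length of a shortest path in $H$ from that vertex to $S_{t_v}$.
\item For each frame arc $u\to v$ and each $h\in\{1,\dots,\beta\}$, add all arcs from vertices of height $h$ in host $u$ to vertices of height $h$ in host $v$. These are the \emph{cross arcs}.
\end{enumerate}
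Heights are measured in $H$, so they depend only on the pointers. The new pattern is $F'\circ F$, where $F'$ and $F$ are the patterns of the right and left child. A vertex $(u,z)$ of host $v$ is labeled by the labels of $v$ and $u$. All arcs are then allowed. Every pattern has at most $b^T\le\ell$ vertices, as required.

A root instance has $N\le(bq)^T\prod_{\nu<T}w_\nu$ vertices. By \eqref{eq:range} we have $(bq)^T=2^{O((\log\log n)^2)}$, so \eqref{eq:growth} with $\nu=T$ gives $N\le n$. The \emph{input} consists of $\lfloor n/N\rfloor$ vertex-disjoint, independently drawn root instances, padded to $n$ vertices with isolated vertices.

\paragraph*{The stream.}
We assign each arc to a leaf. An arc of a leaf instance belongs to that leaf, an arc of a part keeps its leaf, and a cross arc inherits the leaf of its frame arc. No arc is created twice, by Lemma~\ref{lem:host}(2) for walks of length one. The stream goes through the leaves from left to right and lists the arcs of each leaf in lexicographic order. Pointers are used only to create cross arcs, so induction gives the following.
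\begin{quote}
$(\ast)$ The arcs of a leaf $\sigma$ are determined by the bits drawn at $\sigma$ and the pointers drawn at nodes that have $\sigma$ in their right subtree.
\end{quote}

\subsection{Finding an Uncovered Vertex}
An independent set of an instance gives one independent set of the frame for each height from 1 to $\beta$. Vertices of height 1 are closer to the parts in row $t_v$ than the others. The next definition records this difference.

\begin{definition}
A \emph{$j$-probe} of a digraph is a pair $(I,W)$, where $I$ is an independent set and $W$ is a union of $\kappa_j$ independent sets. It \emph{misses} a vertex $x$ if $\dist(I,x)>j$ and $\dist(W,x)>j-1$.
\end{definition}

\begin{lemma}\label{lem:leaves}
Every 1-probe of $C_{2\beta+1}\circ\mathrm{TT}$ misses a vertex. For $1\le j\le\beta$, every $j$-probe $(I,W)$ of $\mathrm{TT}$ leaves a vertex outside $I\cup W$.
\end{lemma}

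\begin{proof}
The set $I$ cannot meet two consecutive copies of $\mathrm{TT}$ on the cycle. Since the cycle is odd, $I$ avoids two consecutive copies. Every vertex of the second of these copies is at distance more than 1 from $I$, and $W$ contains at most $\kappa_1<\kappa$ of them. For the second claim, $|I\cup W|\le\kappa_j+1<\kappa$.
\end{proof}

The following lemma is the heart of the construction. If the frame is not covered at $v$ with radius $j-1$, then the parts in row $t_v$ of host $v$ get no help from outside at radius $j$.

\begin{lemma}\label{lem:project}
Let $(I,W)$ be a $j$-probe of an instance $D$ of an internal node of type $(i,j)$. Let $I'$ be the set of hosts that contain a vertex of $I$ of height 1. Let $W'$ be the set of hosts that contain a vertex of $I\cup W$ of height between 1 and $\beta$. Then:
\begin{enumerate}
\item $(I',W')$ is a $(j-1)$-probe of the frame.
\item Suppose that $(I',W')$ misses $v$ in the frame, and let $P$ be a part in row $t_v$ of host $v$. If the restriction of $(I,W)$ to $P$ misses $x$ in $P$, then $(I,W)$ misses $x$ in $D$.
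\end{enumerate}
\end{lemma}

\begin{proof}
Fix an independent set of $D$ and a height $h\in[\beta]$. Because of the cross arcs, the hosts in which this set has a vertex of height $h$ are independent in the frame. Hence $I'$ is independent, and $W'$ is a union of $\beta(\kappa_j+1)=\kappa_{j-1}$ independent sets.

For the second claim, take a path in $D$ of length at most $\beta$ that ends at $x$. Suppose it starts in host $u$ at height $h$. A cross arc preserves height, and an arc inside a host lowers it by at most one. Since $x$ has height 0, the path has at least $h$ arcs inside hosts. Its cross arcs trace a walk from $u$ to $v$ in the frame. Thus $h\le\beta$, and the path has length at least
\[
h+\dist_{\rm frame}(u,v).
\]

Suppose $h\ge1$. We know that $\dist_{\rm frame}(I',v)\ge j$ and $\dist_{\rm frame}(W',v)\ge j-1$. If the path starts in $I$ and $h=1$, its length is at least $1+j$. If it starts in $I$ and $h\ge2$, its length is at least $2+(j-1)$. If it starts in $W$, its length is at least $1+(j-1)$. Each of these is the required bound.

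Suppose $h=0$. If the path visits a vertex of positive height, let $y$ be the first one. Cross arcs do not touch height 0, so $y$ lies in host $u$ and is entered from $S_{t_u}$ by an arc of $H$. At most $\beta-1$ arcs of the path follow $y$, so $y$ has height at most $\beta-1$. Then $H$ has a walk of length at most $\beta$ from $S_{t_u}$ through $y$ back to $S_{t_u}$, contrary to Lemma~\ref{lem:host}. The whole path therefore has height 0 and lies in host $v$. By Lemma~\ref{lem:host} it is a path of $P$, and the assumption on $x$ gives the required bound.
\end{proof}

We apply this lemma along a random \emph{route} $\omega$. A route consists of one of the $\lfloor n/N\rfloor$ root instances, a column $c_\nu\in[w_\nu]$ for each internal node $\nu$, and a vertex $x_\sigma$ of the pattern of each leaf $\sigma$. These choices are uniform, and independent of each other and of everything else.

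Starting from its root instance, the route selects one instance at every node and a \emph{target} vertex in it. At a leaf $\sigma$, the target is $x_\sigma$. If $D$ is selected at an internal node $\nu$, then its frame is selected at the right child. Let $v$ be the target of that frame. The part in slot $(t_v,c_\nu)$ of host $v$ is selected at the left child, and its target is the target of $D$.

An independent set $Q$ of the input restricts to a $\beta$-probe $(Q,\emptyset)$ of the selected root instance. We pass this probe down the tree, using $(I',W')$ for frames and restriction for parts. We need four properties.
\begin{enumerate}
\item[(R1)] If the probe at every leaf $\sigma$ misses $x_\sigma$, then $Q$ is not a $\beta$-ruling set. This follows from Lemma~\ref{lem:project} by induction.
\item[(R2)] As vertex sets, the probes are determined by $Q$, $\omega$, and the pointers.
\item[(R3)] The selected instance and the probe at a leaf $\sigma$ depend on $x_{\sigma'}$ only if $\sigma'$ is strictly to the right of $\sigma$.
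\item[(R4)] In a given instance of a node, with all its pointers fixed, the target determines the columns chosen in the subtree of that node. Indeed, it determines its host $v$, its slot in row $t_v$ by Lemma~\ref{lem:host}(1), and its position in that slot. Induction then applies to the frame and the part.
\end{enumerate}

\subsection{Hiding the Selected Bits}
The pointers that lead to a selected bit arrive in the reverse of the order in which they are needed. The next lemma shows that a protocol can then follow only one of them per round.

\begin{lemma}\label{lem:tables}
Players $P_1,\dots,P_{r+1}$ hold tables $X_1,\dots,X_{r+1}$. All entries are independent, and those of $X_i$ are uniform on a finite set $\Sigma_i$. In each of $r$ rounds, the players write on a blackboard in the order $P_{r+1},\dots,P_1$. The protocol is deterministic, and the messages have fixed lengths that sum to $C$. Let $\omega$ be independent of the tables, and define
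\[
t_i=X_i[\pi_i(\omega,t_1,\dots,t_{i-1})]
\]
for fixed functions $\pi_i$. Suppose that for every $i\le r$ and every fixing of the tables, the position $\pi_{i+1}(\omega,t_1,\dots,t_{i-1},a)$ takes each value with probability at most $1/J$, over $\omega$ and an independent uniform $a\in\Sigma_i$. Then the law of $t_{r+1}$, given the transcript, $X_1,\dots,X_r$, and $\omega$, has expected total variation distance at most $r\sqrt{C/J}$ from uniform.
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the transcript of the first $i$ rounds. For a transcript prefix $M$, let $\delta_i(M,y)$ be the distance from uniform of the law of $X_i[y]$ given $M$. Put
\[
\eps_i=\E[\delta_i(\Pi_{i-1},\pi_i(\omega,t_{<i}))].
\]
By the rectangle property, this is the expected distance from uniform of $t_i$ given $(\Pi_{i-1},X_{<i},\omega)$. We have $\eps_1=0$, so it suffices to prove $\eps_{i+1}\le\eps_i+\sqrt{C/J}$.

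Let $M$ be the transcript just before $P_i$ writes in round $i$. Player $P_{i+1}$ is silent between $M$ and $\Pi_i$, so
\[
\eps_{i+1}=\E[\delta_{i+1}(M,\pi_{i+1}(\omega,t_{<i},t_i))].
\]
Player $P_i$ is silent between $\Pi_{i-1}$ and $M$. So given $(M,X_{<i},\omega)$, the variable $t_i$ still has expected distance $\eps_i$ from uniform. Since $\delta_{i+1}\in[0,1]$, replacing $t_i$ by an independent uniform $a$ changes the last expectation by at most $\eps_i$. The tables determine $M$, so the hypothesis and Lemma~\ref{lem:pinsker} give
\[
\E[\delta_{i+1}(M,\pi_{i+1}(\omega,t_{<i},a))^2]\le\frac1J\sum_y\E[\delta_{i+1}(M,y)^2]\le\frac CJ.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:hidden}
Run an $r$-pass algorithm with $S'$ bits of memory on the input of Section~\ref{sec:build}, and let $Q$ be its output. Put
\[
J=\frac{n^{1+K^{-T}}}{2(bq)^T},\qquad \eps=r\sqrt{r(r+1)S'/J}.
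\]
Let $\tau$ be a bit leaf, and let $Y$ be the bit of the instance selected at $\tau$. If an event $\mathcal E$ is determined by $Q$, $\omega$, the pointers, and the bits at other leaves, then for $y\in\{0,1\}$,
\[
\big|\Pr[\mathcal E\wedge Y=y]-\tfrac12\Pr[\mathcal E]\big|\le\eps.
\]
\end{lemma}

\begin{proof}
The path from the root to $\tau$ turns left exactly $r$ times, say at $\nu_1,\dots,\nu_r$ in this order. Let $X_i$ be the table of all pointers drawn at $\nu_i$, over all instances of that node in the input. Let $X_{r+1}$ be the table of all bits drawn at $\tau$. Fix all other pointers and bits, and the random string of the algorithm. It is enough to prove the bound for each such fixing.

The leaves to the right of $\tau$ are those of the right subtrees of $\nu_r,\dots,\nu_1$, in this order. By $(\ast)$, the stream up to and including $\tau$ depends only on $X_{r+1}$. The segment for the right subtree of $\nu_i$ depends only on $X_i$. Players $P_{r+1},\dots,P_1$ can therefore simulate the algorithm by writing its memory state after their segments. They write $C=r(r+1)S'$ bits, and the transcript determines $Q$.

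An instance of a node is addressed by its root instance and one triple (host, row, column) for each left turn on the path to that node. At $\nu_i$, the route uses a triple $(v_i,t_i,c_{\nu_i})$. Here $v_i$ is the target of the selected frame, and $t_i$ is the pointer of host $v_i$. Put $t_{r+1}=Y$. Everything drawn in the right subtrees of $\nu_1,\dots,\nu_r$ is fixed. Hence the position of $t_i$ in $X_i$ is a function $\pi_i$ of $\omega,t_1,\dots,t_{i-1}$.

The position $\pi_{i+1}(\omega,t_{<i},a)$ contains the root instance and the first $i$ triples, with $a$ as the last row. By (R4), each $v_h$ with $h\le i$ determines the columns in the right subtree of $\nu_h$. The nodes $\nu_1,\dots,\nu_i$ and the internal nodes of their right subtrees are exactly the internal nodes $\mu\ge\nu_i$. So the position determines the root instance, the row $a$, and $c_\mu$ for all these nodes. These choices are uniform and independent. By \eqref{eq:growth}, the number of ways to make them is
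\[
\Big\lfloor\frac nN\Big\rfloor\, m_{\nu_i}\prod_{\nu_i\le\mu<T}w_\mu
\;\ge\;\frac{n}{2(bq)^T}\cdot\frac{m_{\nu_i}}{\prod_{\mu<\nu_i}w_\mu}
\;\ge\;\frac{n\sqrt{m_1}}{2(bq)^T}\;\ge\;J.
\]
The last step uses $\sqrt{m_1}\ge\ell^{d_0+1}\ge n^{K^{-T}}$. Thus Lemma~\ref{lem:tables} applies. Under our fixing, $\mathcal E$ is determined by the transcript, $X_1,\dots,X_r$, and $\omega$, and the claim follows.
\end{proof}

\subsection{The Pass Lower Bound}

\begin{theorem}\label{thm:lower}
For every fixed $\beta\ge2$ there is a constant $K$ such that the following holds for all large $n$. Let $p\ge1$ and $T=\binom{p+2\beta-1}{\beta-1}$, and suppose $K^T\le\sqrt{\log n}$. Then every $p$-pass algorithm that finds a $\beta$-ruling set of every $n$-vertex digraph with probability at least $2/3$ uses at least
\[
n^{1+K^{-T}/2}
\]
bits. In particular, semi-streaming algorithms need $\Omega((\log\log n)^{1/(\beta-1)})$ passes.

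If the input is promised to be acyclic, the memory bound holds with $T=\binom{p+2\beta}{\beta}$, under the same condition on $T$. Semi-streaming algorithms then need $\Omega((\log\log n)^{1/\beta})$ passes.
\end{theorem}

\begin{proof}
Suppose the algorithm uses $S$ bits. Run $\ell$ independent copies in parallel. Use $\beta$ further passes to test each output for independence and, by breadth-first search, for coverage. Return the first valid output, or $\emptyset$ if there is none. The new algorithm makes $r=p+\beta$ passes and uses $S'=O(\ell(S+n))$ bits. Its output $Q$ is always independent, and it fails to be a $\beta$-ruling set with probability at most $3^{-\ell}\le1/n$. Run it on the input of Section~\ref{sec:build}, and let $\eps$ be as in Lemma~\ref{lem:hidden}.

List the leaves from right to left as $\sigma_1,\dots,\sigma_T$. Let $G_k$ be the event that the probe at $\sigma_i$ misses $x_{\sigma_i}$ for every $i\le k$, so that $\Pr[G_0]=1$. We claim that
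\begin{equation}\label{eq:step}
\Pr[G_k]\ge\frac{\Pr[G_{k-1}]}{2b}-3\eps.
\end{equation}
By (R3), the vertex $x_{\sigma_k}$ is uniform even given $G_{k-1}$, the selected instance at $\sigma_k$, and its probe $(I,W)$. If $\sigma_k$ is a fixed leaf, Lemma~\ref{lem:leaves} gives $\Pr[G_k]\ge\Pr[G_{k-1}]/b$.

Suppose $\sigma_k$ is a bit leaf with selected bit $Y$. Let $\mathcal E$ be the event that $G_{k-1}$ holds and $x_{\sigma_k}\notin I\cup W$. By (R2), Lemma~\ref{lem:hidden} applies to both $\mathcal E$ and $G_{k-1}$. When $Y=0$, the selected instance has no arcs, so $\mathcal E$ implies $G_k$. When $Y=1$, Lemma~\ref{lem:leaves} provides a vertex outside $I\cup W$. Therefore
\begin{align*}
\Pr[G_k]\ \ge\ \Pr[\mathcal E\wedge Y=0]\ &\ge\ \Pr[\mathcal E\wedge Y=1]-2\eps\\
&\ge\ \frac{\Pr[G_{k-1}\wedge Y=1]}{b}-2\eps\ \ge\ \frac{\Pr[G_{k-1}]}{2b}-3\eps.
\end{align*}
This proves \eqref{eq:step}.

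Iterating gives $\Pr[G_T]\ge(2b)^{-T}-6\eps$, whereas (R1) gives $\Pr[G_T]\le1/n$. Since $(2b)^T\le K^{2T}\le\log n$, we get $\eps\ge1/(12\log n)$. We also have $r\le T\le\log\log n$. The definitions of $\eps$, $S'$, and $J$ now yield
\[
S+n\ \ge\ n^{1+K^{-T}}\cdot2^{-O((\log\log n)^2)}.
\]
As $n^{K^{-T}/2}\ge2^{\sqrt{\log n}/2}$, it follows that $S\ge n^{1+K^{-T}/2}$, and this exceeds $\ot(n)$. Since $T=O(p^{\beta-1})$, condition \eqref{eq:range} holds whenever $p\le c(\log\log n)^{1/(\beta-1)}$, for a small constant $c>0$. This gives the bound on passes.

For acyclic inputs, continue the recursion one step further in the radius. A node of type $(i,j)$ is now a fixed leaf only if $j=0$, and its pattern and instance are a single arc. Every 0-probe misses an end of this arc, which replaces the first claim of Lemma~\ref{lem:leaves}. The tree has $\binom{r+\beta}{\beta}$ leaves. Every pattern is a lexicographic product of acyclic digraphs, so every instance is acyclic. Lemma~\ref{lem:project} and the second claim of Lemma~\ref{lem:leaves} hold for $j=1$ as proved, and the rest of the argument is unchanged.
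\end{proof}

\section{Directed Ruling Set Algorithm}
In a digraph, a vertex sampled at a late degree scale may have an arc into a set sampled earlier. We therefore cannot commit to vertices as we go, as is done in~\cite{PP}. Instead, we sweep forward through the scales to collect candidates, and then sweep backward to choose among them. Nesting these sweeps trades radius for passes.

\subsection{Sparsifying a Digraph}
The \emph{greedy subset} of a set $Z$ is obtained by scanning $Z$ in order of identifiers and keeping each vertex that has no previously kept in-neighbor. Every vertex of $Z$ is within distance 1 of the greedy subset. The greedy subset induces an acyclic digraph, because all its arcs go from later to earlier vertices.

\begin{lemma}\label{lem:sparse}
Let $Z$ contain each vertex of a set $R$ independently with probability $\theta$. Let $A$ be either $Z$ or its greedy subset. Then $\E[e(R\setminus N^+[A])]\le|R|/\theta$.
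\end{lemma}

\begin{proof}
Fix $v\in R$, and reveal the sample in order of identifiers. Call an in-neighbor $u\in R$ of $v$ \emph{eligible} if, at its turn, it would join $A$ if sampled. Every in-neighbor of $v$ in $R\setminus N^+[A]$ was eligible. If $v\notin N^+[A]$, then no eligible in-neighbor was sampled. So the number of remaining arcs into $v$ is at most the length of the initial run of unsampled eligible in-neighbors. This length has expectation at most $1/\theta$. Sum over $v$.
\end{proof}

\subsection{Randomized and Deterministic Ruling Sets}
Fix integers $k,B\ge1$ and put $L=B^k$. Let $s=n^{1/(2^L-1)}$, and let $\rho_j=s^{1-2^{L-j}}$ for $0\le j\le L$. Then $\rho_0=1/n$, $\rho_L=1$, and $\rho_j^2/\rho_{j-1}=s$. On an input $D$, we call \textsc{Rule}$(V(D),0,k)$ from Algorithm~\ref{alg:rule}. Within a call, neighborhoods are taken in $D[W]$.

\RestyleAlgo{boxruled}
\begin{algorithm2e}[ht]
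\caption{\textsc{Rule}$(W,x,h)$\label{alg:rule}}
$x_i\leftarrow x+iB^{h-1}$ for $0\le i\le B$; \ $y\leftarrow x_B$; \ $R\leftarrow W$; \ $Q\leftarrow\emptyset$\\
\For{$i=1,\dots,B$}{
 Sample each vertex of $R$ into $Z_i$ independently with probability $\theta_i=\rho_{x_i}/\rho_y$\\
 If $h>1$, let $A_i=Z_i$. If $h=1$, store $D[Z_i]$ and let $A_i$ be the greedy subset of $Z_i$\\
 $R\leftarrow R\setminus N^+[A_i]$
}
For all $i$ in parallel, let $Q_i=\textsc{Rule}(A_i,x_{i-1},h-1)$ if $h>1$, and $Q_i=A_i$ if $h=1$\\
\For{$i=B,\dots,1$}{
 Add to $Q$ a kernel of $D[Q_i\setminus N^+[Q]]$
}
\Return $Q$
\end{algorithm2e}

\begin{theorem}\label{thm:upper}
Fix $k\ge1$, and let $B^k\le\log n$. A $2k$-ruling set of an $n$-vertex digraph can be found with probability at least $1-1/n$ in $3kB$ passes with $\ot(n^{1+1/(2^{B^k}-1)})$ bits. With the same probability, it can be found in $O((\log\log n)^{1/k})$ semi-streaming passes, or in that many rounds of linear memory MPC.
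\end{theorem}

\begin{proof}
We show by induction that a call returns a $2h$-ruling set of $D[W]$. Each $D[Q_i]$ is acyclic, and it has no arcs if $h>1$. So the required kernels exist. There is no arc from $A_i$ to $A_{i'}$ for $i<i'$. Hence the vertices added at step $i$ of the last loop have no arc to the current set $Q$. By construction they receive no arc from it either, so $Q$ stays independent.

Every vertex of $Q_i$ ends up within distance 1 of $Q$. Every vertex of $A_i$ is within distance $2h-2$ of $Q_i$. Since $\theta_B=1$, every vertex of $W$ is within distance 1 of some $A_i$. The total distance is at most $2h$.

Next we show that every call satisfies
\begin{equation}\label{eq:inv}
\E|W|\le n\rho_y\qquad\text{and}\qquad\E[e(W)]\le n\rho_y^2/\rho_x.
\end{equation}
This holds for the first call. Given \eqref{eq:inv}, we have $\E[e(R)]\le n\rho_y^2/\rho_{x_{i-1}}$ at the start of iteration $i$. For $i=1$ this is \eqref{eq:inv} itself, and for $i>1$ it follows from Lemma~\ref{lem:sparse} applied to iteration $i-1$. Sampling then gives
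\[
\E|Z_i|\le n\rho_{x_i}\qquad\text{and}\qquad\E[e(Z_i)]\le n\rho_{x_i}^2/\rho_{x_{i-1}}.
\]
For $h>1$, this is \eqref{eq:inv} for the recursive call. For $h=1$, it says that $\E[e(Z_i)]\le sn$.

There are $L$ stored samples, so the expected number of stored arcs is at most $Lsn$. Run $\lceil\log n\rceil$ independent executions in parallel, and abandon any that exceeds $2Lsn$ arcs. By Markov's inequality, some execution finishes with probability at least $1-1/n$. All other data take $\ot(n)$ bits.

Calls at the same depth have disjoint vertex sets and share their passes. Marking out-neighbors takes one pass, and so does storing a sample. Each depth therefore takes at most $3B$ passes. With $B=\lceil(1+\log\log n)^{1/k}\rceil$, we have $s\le2$ and $L=O(\log\log n)$, so the memory is $\ot(n)$. In MPC, the vertices announce their set memberships to all machines, and the arcs of each stored sample are counted and then sent to one leader. Each pass becomes $O(1)$ rounds.
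\end{proof}

Theorem~\ref{thm:lower} with $\beta=2$ and Theorem~\ref{thm:upper} with $k=1$ give the bound $\Theta(\log\log n)$. If we give up the greedy subsets, pairwise independence is enough, and the seed search of~\cite{CPS,PP} applies.

\begin{theorem}\label{thm:det}
For fixed $k\ge1$, a $(2k+1)$-ruling set of a digraph can be found deterministically in $O((\log\log n)^{1/k})$ rounds of linear memory MPC. The radius improves to $2k$ if every induced subgraph has a kernel, as is the case in acyclic digraphs.
\end{theorem}

\begin{proof}
Take $B=\lceil(1+\log\log n)^{1/k}\rceil$, and define the $\rho_j$ using $s=2$. Then $\rho_0\le1/n$, and every $\theta_i$ is a power of $1/2$. At $h=1$, we now set $A_i=Z_i$. In the last loop, the leader takes a kernel of the stored digraph $D[Q_i\setminus N^+[Q]]$ if there is one, and otherwise a 2-ruling set from Lemma~\ref{lem:CL}. Local computation is unrestricted in this model. The correctness proof above gives the stated radii.

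It remains to choose a sample $Z\subseteq R$ of rate $\theta$ in $O(1)$ rounds so that
\[
|Z|\le3\theta|R|,\qquad e(Z)\le3\theta^2e(R),\qquad e(R\setminus N^+[Z])\le3|R|/\theta.
\]
If $\theta<1/n$, take $Z=\emptyset$. Otherwise, sample pairwise independently from an $O(\log n)$-bit seed. Let $\deg(v)$ be the in-degree of $v$ in $D[R]$. Let $U$ be the sum of $\deg(v)$ over the vertices $v\in R$ that have no sampled in-neighbor. Then $e(R\setminus N^+[Z])\le U$. By Chebyshev's inequality, a vertex with $\deg(v)>0$ has no sampled in-neighbor with probability at most $1/(\theta\deg(v))$. Hence
\[
\Psi=\frac{|Z|}{\theta|R|}+\frac{e(Z)}{\theta^2e(R)}+\frac{\theta U}{|R|}
\]
has expectation at most 3, where terms with zero denominator are omitted.

Once $|R|$ and $e(R)$ are announced, $\Psi$ is a sum of one term per vertex, and each vertex can evaluate its term for any seed. We fix the seed in $O(1)$ blocks of at most $\lfloor\log n\rfloor$ bits. For each value of the next block, one machine adds up the conditional expectations of the terms, and the leader picks the value with the least sum. This yields $\Psi\le3$, and hence the three bounds. At most $L$ such searches run at once, which fits in $\ot(n)$ memory.

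The calculation following \eqref{eq:inv} now holds without expectations and loses a factor of at most 9 per depth. Thus each stored sample has at most $2\cdot9^kn$ arcs, and all of them fit on the leader.
\end{proof}

\section{Future Work}
The exponent of $\log\log n$ remains open for $\beta\ge3$. For $\beta=3$, the pass complexity lies between $\Omega(\sqrt{\log\log n})$ and $O(\log\log n)$, and the same gap remains for 2-ruling sets of acyclic digraphs. Our algorithm pays one hop for each level of the forward sweep and one for each level of the backward sweep. It would be interesting to know whether both payments are necessary. Our lower bound does not apply to MPC, so we also ask whether all-to-all communication allows a directed 2-ruling set to be found in $o(\log\log n)$ rounds with linear memory.

\begin{thebibliography}{99}
\bibitem{ACGMW} K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, and A.~Wirth. Correlation clustering in data streams. ICML 2015.
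\bibitem{AD} S.~Assadi and A.~Dudeja. Ruling sets in random order and adversarial streams. DISC 2021.
\bibitem{AKNS} S.~Assadi, C.~Konrad, K.~K. Naidu, and J.~Sundaresan. $O(\log\log n)$ passes is optimal for semi-streaming maximal independent set. STOC 2024. arXiv:2312.13178.
\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.
\bibitem{BKP} T.~Bisht, K.~Kothapalli, and S.~V. Pemmaraju. Brief announcement: Super-fast $t$-ruling sets. PODC 2014.
\bibitem{CKPU} M.~Cambus, F.~Kuhn, S.~Pai, and J.~Uitto. Time and space optimal massively parallel algorithm for the 2-ruling set problem. DISC 2023. arXiv:2306.00432.
\bibitem{CPS} K.~Censor-Hillel, M.~Parter, and G.~Schwartzman. Derandomizing local distributed algorithms under bandwidth restrictions. DISC 2017.
\bibitem{CL} V.~Chv\'atal and L.~Lov\'asz. Every directed graph has a semi-kernel. In \emph{Hypergraph Seminar}, Lecture Notes in Mathematics 411, 1974.
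\bibitem{DGY} Z.~Dvir, P.~Gopalan, and S.~Yekhanin. Matching vector codes. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{GGKMR} M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, and R.~Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. PODC 2018.
\bibitem{GJ} P.~Ghosh and A.~Janfaza. Square-root pass semi-streaming algorithms for digraph problems. arXiv:2611.03594, 2026.
\bibitem{GP} J.~Giliberti and Z.~Parsaeian. Massively parallel ruling set made deterministic. DISC 2024. arXiv:2406.12727.
\bibitem{KN} C.~Konrad and K.~K. Naidu. An unconditional lower bound for two-pass streaming algorithms for maximum matching approximation. SODA 2024.
\bibitem{KPRR} C.~Konrad, S.~V. Pemmaraju, T.~Riaz, and P.~Robinson. The complexity of symmetry breaking in massive graphs. DISC 2019. arXiv:2105.01833.
\bibitem{KP} K.~Kothapalli and S.~V. Pemmaraju. Super-fast 3-ruling sets. FSTTCS 2012.
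\bibitem{LMRV} H.~Langlois, F.~Meunier, R.~Rizzi, and S.~Vialette. Algorithmic aspects of quasi-kernels. arXiv:2107.03793, 2021.
\bibitem{LNNS} Y.~P. Liu, K.~Naidu, H.-A. Nguyen, and J.~Sundaresan. An unconditional space-approximation lower bound for semi-streaming matching. arXiv:2610.36577, 2026.
\bibitem{PP} S.~Pai and S.~V. Pemmaraju. Deterministic massively parallel algorithms for ruling sets. arXiv:2205.12686, 2022.
\bibitem{Spiro} S.~Spiro. Generalized quasikernels in digraphs. arXiv:2404.07305, 2024.
\end{thebibliography}

\end{document}
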